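\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\AMP}{\mathsf{AMP}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\step}{\mathbf{1}_{\{r<1\}}}

\title{All-or-Nothing Phenomena:\\ Short Proofs by Channel Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a vector $\beta$ with i.i.d.\ discrete entries from Gaussian linear measurements $Y=X\beta+W$. Reeves, Xu and Zadik showed that when the minimum mean-squared error (MMSE) of the associated single-letter channel tends to a step function, so does the MMSE of the regression problem. Their proof locates the minimizers of the replica-symmetric potential and then invokes the replica-symmetric formula.

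We simplify both steps. The theorem on the minimizers reduces to one linear inequality for the MMSE, obtained in a few lines from concavity. The theorem on the regression problem does not need the replica-symmetric formula at all: it follows from the I-MMSE relation and one Gaussian integration by parts, with no concentration of overlaps or of the free energy. This argument also removes the single-crossing hypothesis and gives an explicit bound in finite dimensions, uniform in the signal-to-noise ratio.
\end{abstract}

\section{Introduction}

Let
\begin{align}\label{eq:model}
Y=X\beta+W,
\end{align}
where $X\in\mathbb{R}^{n\times p}$, $\beta\in\mathbb{R}^p$ and $W\in\mathbb{R}^n$ are independent and have i.i.d.\ entries with laws $\normal(0,1)$, $\pi$ and $\normal(0,\sigma^2)$, respectively. Throughout, $\pi$ is discrete, with mean zero, variance one and finite entropy $H$. The quantity of interest is
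\[
\MMSE:=\frac1p\,\E\big\|\beta-\E[\beta\mid X,Y]\big\|^2 .
\]
We write $\delta$ for $n/p$ and $\snr$ for $p/\sigma^2$, or for their limits when $p\to\infty$.

Reeves, Xu and Zadik~\cite{RXZ} considered families of priors for which the MMSE of the single-letter channel
\begin{align}\label{eq:scalar}
y=\sqrt{s}\,\beta_0+N,\qquad \beta_0\sim\pi,\quad N\sim\normal(0,1)\ \text{independent},
\end{align}
approaches a step function of $s$. They proved that the limiting $\MMSE$, and the limiting error of approximate message passing (AMP), then drop from $1$ to $0$ at
\begin{align}\label{eq:thresholds}
\delta_{\MMSE}:=\frac{2H}{\log(1+\snr)}
\qquad\text{and}\qquad
\delta_{\AMP}:=\frac{2H(1+\snr)}{\snr},
\end{align}
respectively. Their proof of the first statement has two parts. Three lemmas and a limiting argument on each side of the threshold locate the minimizers of a potential function. The replica-symmetric (RS) formula then transfers the conclusion to~\eqref{eq:model}. Most of the work lies in that formula, whose proofs use conditional central limit theorems~\cite{RP}, spatial coupling~\cite{BMDK}, or adaptive interpolation with overlap concentration~\cite{BKMMZ}. The later all-or-nothing theorem of Luneau, Barbier and Macris~\cite{LBM}, for sparse generalized linear models, also begins by proving an RS formula.

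In this paper we shorten the first part to a few lines and dispense with the second. For the potential, we bound the MMSE at a minimizer without locating the minimizer, and one inequality covers both sides of the threshold. For the regression problem, we show directly that the data are essentially at least as informative as the channel~\eqref{eq:scalar} applied to each coordinate with $s=\delta\log(1+\snr)$. The whole argument consists of two lemmas.

Several ingredients come from earlier work. The deficit $H-I(2H)$ and the upper bound~\eqref{eq:upper} below appear in~\cite{RXZ}. Interpolation between a linear model and a scalar channel is used in~\cite{KM,BMDK}, where it bounds the mutual information from above; we follow a different path and get a bound from below. Our Lemma~\ref{lem:ibp} is a one-sided substitute for the relation between measurement MMSE and signal MMSE in~\cite[Theorem~3.4]{BMDK}. Integration by parts is the standard first step towards that relation. We replace the concentration estimates that normally follow it with a sign argument. Reading the MMSE from a Gaussian side channel is also standard; see~\cite{LBM}. Deducing ``nothing'' from a saturated information bound is the area-theorem idea of~\cite{RXZsparse,NWZ}.

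As an application, we obtain the transition for i.i.d.\ Bernoulli coefficients at every growing sublinear sparsity and every noise level, provided that $n\to\infty$.

\section{Preliminaries}

\subsection{The I-MMSE Relation}

Logarithms are natural, and $\mmse(V\mid U):=\E\|V-\E[V\mid U]\|^2$. Let $V$ be a square-integrable random vector and let $N$ be a standard Gaussian vector independent of $(V,U)$. The I-MMSE relation~\cite{GSV}, applied conditionally on $U$, states that
\begin{align}\label{eq:immse}
I(V;\sqrt{s}\,V+N\mid U)=\frac12\int_0^s \mmse(V\mid \sqrt{u}\,V+N,\,U)\,\dd u .
\end{align}
The integrand is continuous and non-increasing. Denote by $I(s)$ and $M(s)$ the mutual information and the MMSE of~\eqref{eq:scalar}. Then $I'=M/2$, so $I$ is concave. Also $I\le H$, and the best linear estimator gives $M(s)\le 1/(1+s)$. We measure the distance of $M$ from a step function by
\begin{align}\label{eq:lambda}
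\lambda:=1-\frac{I(2H)}{H}=\int_0^1\big(1-M(2Ht)\big)\,\dd t .
\end{align}

\subsection{The Potential Function}

The RS potential is
\[
\cF(s):=I(s)+\frac{\delta}{2}\,\phi\Big(\frac{s}{\delta\,\snr}\Big),\qquad \phi(x):=x-\log x-1,\qquad s>0 .
\]
It tends to infinity at $0$ and at $\infty$, so it has a global minimizer. Since $2\cF'(s)=M(s)+1/\snr-\delta/s$, its stationary points are the solutions of
\begin{align}\label{eq:fixed}
s=\Psi(s):=\frac{\delta\,\snr}{1+\snr\,M(s)} .
\end{align}
Let $s^{\AMP}$ be the smallest solution. The next result is needed only to interpret $s^{\AMP}$ in Corollary~\ref{cor:amp}, which is also its role in~\cite{RXZ}.

\begin{prop}[State evolution; \cite{BM} and {\cite[Theorem~6]{RG}}]\label{prop:se}
Suppose that $\pi$ has a finite fourth moment, and let $\widehat\beta_T$ be the $T$-th iterate of MMSE-AMP~\cite[Section~II.C]{RG}. If $n/p\to\delta$ and $p/\sigma^2\to\snr$, then
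$\lim_{T\to\infty}\lim_{p\to\infty}p^{-1}\E\|\beta-\widehat\beta_T\|^2=M(s^{\AMP})$.
\end{prop}

\section{Main Results}

We work with families $(\delta_\epsilon,\snr_\epsilon,\pi_\epsilon)_{\epsilon>0}$, where $\delta_\epsilon,\snr_\epsilon\in(0,\infty)$, and attach a subscript $\epsilon$ to the quantities defined above. The hypothesis on the priors is that of~\cite{RXZ}.

\begin{assumption}\label{ass:step}
As $\epsilon\to0$, $M_\epsilon(2H_\epsilon t)$ tends to $1$ for each $t\in[0,1)$ and to $0$ for each $t>1$.
\end{assumption}

\begin{remark}\label{rem:small}
The assumption gives $\lambda_\epsilon\to0$, by bounded convergence in~\eqref{eq:lambda}. It also gives $H_\epsilon\to0$, because $1/(1+H_\epsilon)\ge M_\epsilon(H_\epsilon)\to1$.
\end{remark}

The first result is \cite[Theorem~4]{RXZ}, with an explicit rate.

\begin{theorem}\label{thm:pot}
If $r:=\delta/\delta_{\MMSE}\ne1$, then every global minimizer $s^*$ of $\cF$ satisfies
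\begin{align}\label{eq:pot}
\big|M(s^*)-\step\big|\le\frac{\lambda}{|r-1|}.
\end{align}
In particular, if Assumption~\ref{ass:step} holds and $\delta_\epsilon/\delta_{\epsilon,\MMSE}\to r\ne1$, then $M_\epsilon(s^*_\epsilon)\to\step$ for every choice of global minimizers $s^*_\epsilon$.
\end{theorem}

The regression problem itself obeys a bound of the same form.

\begin{theorem}\label{thm:finite}
Suppose that $H\le1/2$ and $\kappa:=\E\beta_0^4<\infty$. For any $n,p\ge1$ and $\sigma>0$, put
\[
r:=\frac{n\log(1+p/\sigma^2)}{2pH},\qquad
\eta:=44\sqrt{\frac{\kappa}{p}}+\frac{6}{\sqrt n},\qquad
\Lambda:=\lambda+\frac{2}{\log(1/H)}+\eta .
\]
If $r\neq1$, then
\begin{align}\label{eq:finite}
\big|\MMSE-\step\big|\le\eta+\frac{4\Lambda}{|r-1|}.
\end{align}
\end{theorem}

For a fixed prior, $\eta\to0$ as $n,p\to\infty$. By Remark~\ref{rem:small}, the other two terms of $\Lambda$ vanish as $\epsilon\to0$. This gives \cite[Corollary~5]{RXZ} without its single-crossing hypothesis.

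\begin{cor}[Transition of the MMSE]\label{cor:mmse}
Suppose that Assumption~\ref{ass:step} holds, each $\pi_\epsilon$ has a finite fourth moment, and $\delta_\epsilon/\delta_{\epsilon,\MMSE}\to r\ne1$. Then
\[
\lim_{\epsilon\to0}\liminf_{p\to\infty}\MMSE=\lim_{\epsilon\to0}\limsup_{p\to\infty}\MMSE=\step ,
\]
where $n/p\to\delta_\epsilon$ and $p/\sigma^2\to\snr_\epsilon$ in the inner limits.
\end{cor}

\begin{remark}
The inner limit in~\cite{RXZ} is to be read in the same way. When the minimizer of $\cF$ is not unique, the RS formula too only bounds the lower and upper limits.
\end{remark}

For completeness we include the results on AMP, \cite[Theorem~6 and Corollary~7]{RXZ}. Here our proof is a condensed form of the original intermediate value argument.

\begin{theorem}\label{thm:amp}
If Assumption~\ref{ass:step} holds and $\delta_\epsilon/\delta_{\epsilon,\AMP}\to r\ne1$, then $M_\epsilon(s_\epsilon^{\AMP})\to\step$.
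\end{theorem}

Proposition~\ref{prop:se} turns this into a statement about the algorithm.

\begin{cor}[Transition of AMP]\label{cor:amp}
If, in addition, each $\pi_\epsilon$ has a finite fourth moment, then
\[
\lim_{\epsilon\to0}\lim_{T\to\infty}\lim_{p\to\infty}\frac1p\,\E\|\beta-\widehat\beta_T\|^2=\step,
\]
where $n/p\to\delta_\epsilon$ and $p/\sigma^2\to\snr_\epsilon$ in the innermost limit.
\end{cor}

\subsection{Illustration of Theorems~\ref{thm:pot} and~\ref{thm:finite} via a chord of the logarithm}

This subsection is motivation only. Suppose that the current error per coordinate is $m\in[0,1]$. One more linear measurement should be worth about $\frac12\log(1+\snr\,m)$ nats. Observing all coordinates through~\eqref{eq:scalar} at a small strength $u/p$ is worth about $\frac12um$. By concavity,
\begin{align}\label{eq:chord}
\log(1+\snr\,m)\ge m\log(1+\snr).
\end{align}
So a measurement is worth at least a strength of $\log(1+\snr)/p$, \emph{whatever the value of $m$}. The RS formula has to determine $m$, but this comparison does not. It also loses nothing at $m=0$ and $m=1$, the only values that occur in an all-or-nothing transition. After $n$ measurements the accumulated strength is $\delta\log(1+\snr)$, which reaches the single-letter threshold $2H$ exactly at $\delta=\delta_{\MMSE}$. Lemma~\ref{lem:compare} makes the comparison rigorous, raising the signal-to-noise ratio continuously instead of adding measurements.

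\section{Application: Bernoulli coefficients}

Let $\pi_\epsilon$ be the law of $(\theta-\epsilon)/\sqrt{\epsilon(1-\epsilon)}$, where $\theta\sim\mathrm{Bern}(\epsilon)$. Then $H_\epsilon\sim\epsilon\log(1/\epsilon)$ and $\kappa_\epsilon\le1/(\epsilon(1-\epsilon))$.

This family satisfies Assumption~\ref{ass:step}, as observed in~\cite{RXZ}. Indeed, at $s=2H_\epsilon t$ the channel~\eqref{eq:scalar} is equivalent to observing $\mu\theta+N$ with $\mu^2=(2t+o(1))\log(1/\epsilon)$. Given $\theta=1$, the posterior odds in favor of $\theta=1$ are
\[
O=\frac{\epsilon}{1-\epsilon}\,e^{\mu^2/2+\mu N}=\epsilon^{\,1-t+o(1)}\qquad\text{for each fixed value of }N .
\]
With $\widehat\theta$ the posterior mean, the error in estimating $\theta$ is $\E[\theta(1-\widehat\theta)]=\epsilon\,\E[(1+O)^{-1}]$. Hence $M_\epsilon(2H_\epsilon t)=\E[(1+O)^{-1}]/(1-\epsilon)$, which tends to $1$ for $t<1$ and to $0$ for $t>1$.

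Now let the coefficients in~\eqref{eq:model} be i.i.d.\ $\mathrm{Bern}(k/p)$. Centering and rescaling gives the prior $\pi_\epsilon$ with $\epsilon=k/p$ and $\snr=k(1-\epsilon)/\sigma^2$. Theorem~\ref{thm:finite} allows $\epsilon$ to depend on $p$, and here $\eta=O(k^{-1/2}+n^{-1/2})$. We obtain the following.

\begin{cor}\label{cor:bern}
Let $k,n\to\infty$ with $k=o(p)$, and let $\sigma>0$ depend on $p$ in any way. If
\[
\frac{n\log(1+k/\sigma^2)}{2k\log(p/k)}\to r\ne1,
\]
then $k^{-1}\E\|\beta-\E[\beta\mid X,Y]\|^2\to\step$.
\end{cor}

For comparison, \cite{LBM} treats this prior when $k/p=\Theta(p^{-\alpha})$ with $0<\alpha<1/9$ and $k/\sigma^2$ is fixed. For the related uniform prior on $k$-sparse binary vectors, \cite{RXZsparse} proves the transition when $k\le p^{1/2-\alpha}$ for some $\alpha>0$ and $k/\sigma^2$ exceeds a large constant.

\appendix

\section{Properties of the mutual information under small entropy}\label{app:lemmas}

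This section takes the place of the RS formula and is used only for Theorem~\ref{thm:finite}, whose hypotheses and notation we adopt. Here $\delta=n/p$ and $\snr=p/\sigma^2$.

A prior of small entropy is sparse up to a shift. Let $a$ be a most likely value of $\beta_0$, and put $\rho:=\mathbb{P}(\beta_0\ne a)$ and $v:=\E(\beta_0-a)^2=1+a^2$. Every atom has mass at most $1-\rho$, so $H\ge-\log(1-\rho)\ge\rho$. Every atom other than $a$ has mass at most $\rho$, so $H\ge\rho\log(1/\rho)\ge\rho\log(1/H)$. By Cauchy--Schwarz, $v-1=(\E[\beta_0-a])^2\le\rho v$. Thus
\begin{align}\label{eq:sparse}
\rho\le\frac{H}{\log(1/H)},\qquad 1\le v\le\frac1{1-\rho}\le2 .
\end{align}
Write $b:=\beta-(a,\dots,a)$. With fresh independent standard Gaussian vectors $G$ and $G'$, define
\[
Y_t:=\sqrt{t/p}\;X\beta+G,\qquad Z_s:=\sqrt s\,\beta+G' .
\]
Observing $(X,Y)$ is equivalent to observing $(X,Y_{\snr})$.

\subsection{Growth in the signal-to-noise ratio}

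\begin{lemma}\label{lem:ibp}
Let $U$ be side information such that $(\beta,U)$ is independent of $(X,G)$. For $t>0$, put $m:=\mmse(\beta\mid X,Y_t,U)/p$. Then
\[
\frac1p\,\frac{\dd}{\dd t}I(\beta;Y_t\mid X,U)\ge\frac{\delta\,(m-\eta)}{2cv\,(1+t)}
\]
with $c=2$. If $U$ determines a closed orthant that contains $b$, the same holds with $c=1$.
\end{lemma}

\begin{proof}
Let $A:=\sqrt{t/p}\,X$. Draw $\beta^1,\beta^2$ independently from the posterior given $(X,Y_t,U)$, write $\langle\cdot\rangle$ for the average over them, and let $\widehat\beta:=\langle\beta^1\rangle$. Put $b^\ell:=\beta^\ell-(a,\dots,a)$ and
\[
G^\ell:=Y_t-A\beta^\ell=G+A(\beta-\beta^\ell).
\]
Since $(\beta^\ell,X,Y_t,U)$ has the law of $(\beta,X,Y_t,U)$, each $G^\ell$ is standard Gaussian and each $b^\ell$ has the law of $b$. Define
\[
B:=\frac{b\cdot(b-b^1)}{p},\qquad D:=\frac{G^1\cdot(G^1-G^2)}{n}.
\]
The error $\beta-\widehat\beta$ is orthogonal to functions of the data, so
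\[
\E B=m,\qquad n\,\E D=\E\|A(\beta-\widehat\beta)\|^2=\E\big[Ab\cdot A(\beta-\widehat\beta)\big].
\]
By~\eqref{eq:immse} with $V=X\beta/\sqrt p$, the left side of the lemma equals $\delta\,\E D/(2t)$.

\emph{Integration by parts.} Hold $(\beta,G,U)$ fixed. The posterior weight of a point $x$ is proportional to $\mathbb{P}(x\mid U)\exp(-\|G+A(\beta-x)\|^2/2)$, and $A(\beta-\widehat\beta)=\langle G^1\rangle-G$. Therefore
\[
\frac{\partial}{\partial A_{ij}}\big[A(\beta-\widehat\beta)\big]_i
=\Big\langle(b_j-b^1_j)\big(1-G^1_i(G^1_i-G^2_i)\big)\Big\rangle .
\]
After multiplication by $b_j$ this is integrable, by H\"older's inequality and $\kappa<\infty$. Apply $\E[A_{ij}f]=(t/p)\,\E[\partial f/\partial A_{ij}]$ to $f=b_j[A(\beta-\widehat\beta)]_i$ and sum over $i,j$. The result is $\E D=t\,\E[B(1-D)]$, that is,
\begin{align}\label{eq:identity}
tm=\E D+t\,\E[BD].
\end{align}

\emph{A one-sided bound.} Up to fluctuations of squared norms, $D\ge0$ and $B\le cv$. To be precise, write $D=D_0+D_1$, where
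\[
D_0:=\frac{\|G^1-G^2\|^2}{2n}\ge0,\qquad D_1:=\frac{\|G^1\|^2-\|G^2\|^2}{2n}.
\]
Since $\|G^\ell\|^2$ has mean $n$ and variance $2n$, we have $\E D_1=0$, $\|D_1\|_{L^2}\le\sqrt{2/n}$ and $\|D_0\|_{L^2}\le4$. Next, let
\[
R_1:=\frac{\|b\|^2}{p},\qquad R_2:=\frac{3\|b\|^2+\|b^1\|^2}{2p}.
\]
We always have $|B|\le R_2$. In the orthant case $b\cdot b^1\ge0$, so $B\le R_1$. As $|a|\le1\le\kappa$, the i.i.d.\ average $R_1$ has mean $v$ and standard deviation at most $\omega:=4\sqrt{\kappa/p}$. Hence $\|R_c-cv\|_{L^2}\le c\,\omega$ and $\|B\|_{L^2}\le2(v+\omega)$. By Cauchy--Schwarz and $v\le 2$,
\[
\E[BD]\le\E[R_cD_0]+\E[BD_1]\le cv\,\E D+8\omega+2(v+\omega)\sqrt{2/n}\le cv\,\E D+\eta .
\]
With~\eqref{eq:identity} this gives $t(m-\eta)\le(1+cvt)\,\E D\le cv(1+t)\,\E D$, as required.
\end{proof}

\subsection{Comparison with the single-letter channel}

To use the constant $c=1$ we reveal an orthant containing $b$. This costs little information, because $b$ is sparse.

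\begin{lemma}\label{lem:compare}
If $s,t\ge0$ and $s+\delta\log(1+t)=2H$, then $I(\beta;Y_t,Z_s\mid X)\ge pH(1-\Lambda)$.
\end{lemma}

\begin{proof}
Let $\xi_j$ be the sign of $b_j$ if $b_j\ne0$, and an independent fair sign otherwise. Then $\xi$ determines a closed orthant containing $b$, and $I(\beta;\xi)\le p\log2-p(1-\rho)\log 2\le p\rho$. Put
\[
J(\tau,u):=\frac1p\,I(\beta;Y_\tau,Z_u\mid X,\xi),\qquad
m(\tau,u):=\frac1p\,\mmse(\beta\mid X,Y_\tau,Z_u,\xi).
\]
The chain rule for mutual information, \eqref{eq:immse}, and Lemma~\ref{lem:ibp} with $U=(Z_u,\xi)$ give\footnote{Both partial derivatives are mean-squared errors, and they are jointly continuous on $[0,\infty)^2$. Indeed, for fixed $(\beta,\xi,X,G,G')$ the posterior mean is continuous in $(\tau,u)$ by dominated convergence, and the estimation errors for $\beta$ and $X\beta$ are bounded in $L^4$. So $J$ is continuously differentiable.}
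\[
\partial_uJ=\frac m2,\qquad \partial_\tau J\ge\frac{\delta\,(m-\eta)}{2v(1+\tau)} .
\]
Along the path $u(\tau):=s+\frac{\delta}{v}\log\frac{1+t}{1+\tau}$, $0\le\tau\le t$, the unknown $m$ cancels:
\[
\frac{\dd}{\dd\tau}J(\tau,u(\tau))\ge-\frac{\delta\eta}{2(1+\tau)},
\qquad\text{and so}\qquad J(t,s)\ge J(0,u(0))-\eta H .
\]
By~\eqref{eq:sparse}, $u(0)\ge2H(1-\rho)$. Using $I(\beta;Z_u\mid\xi)\ge I(\beta;Z_u)-I(\beta;\xi)$ and then $0\le I'\le1/2$, we get
\[
J(0,u(0))\ge I(u(0))-\rho\ge I(2H)-\rho H-\rho\ge H(1-\lambda)-2\rho .
\]
Hence $J(t,s)\ge H(1-\Lambda)$, again by~\eqref{eq:sparse}. Finally,
$pJ(t,s)\le I(\beta,\xi;Y_t,Z_s\mid X)=I(\beta;Y_t,Z_s\mid X)$.
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:pot}}

Evaluate $\cF$ at $\delta\,\snr$ using $I\le H$, and at $\delta\,\snr/(1+\snr)$ using $I(s)\le s/2$. Since $\frac\delta2\log(1+\snr)=rH$, this gives
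\begin{align}\label{eq:upper}
\cF(s^*)\le H\min\{1,r\}.
\end{align}
Let $m:=M(s^*)$. Substituting the stationarity condition~\eqref{eq:fixed} into $\phi$ yields
\[
\cF(s^*)=\Big(I(s^*)-\frac{s^*m}{2}\Big)+\frac\delta2\log(1+\snr\,m)\ \ge\ \big(I(2H)-Hm\big)+rHm .
\]
The inequality uses~\eqref{eq:chord} and the fact that $I$ lies below its tangent at $s^*$, which has slope $m/2$. Therefore
\[
1-\lambda+(r-1)m\le\min\{1,r\}.
\]
For $r>1$ this reads $(r-1)m\le\lambda$, and for $r<1$ it reads $(1-r)(1-m)\le\lambda$. This proves~\eqref{eq:pot}. The limit statement follows because $\lambda_\epsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Suppose that $r<1$. Apply Lemma~\ref{lem:compare} with $t=\snr$ and $s=2H(1-r)$:
\[
pH(1-\Lambda)\le I(\beta;Y_{\snr}\mid X)+I(\beta;Z_s\mid X,Y_{\snr})\le prH+pH(1-r)\,\MMSE .
\]
Here the first term is at most $\frac n2\log(1+\snr)=prH$ by the Gaussian maximum-entropy bound, and the second is at most $\frac12ps\,\MMSE$ by~\eqref{eq:immse}. Hence $0\le1-\MMSE\le\Lambda/(1-r)$.

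Suppose that $r>1$. Choose $t<\snr$ with $\delta\log(1+t)=2H$. Lemma~\ref{lem:compare} with $s=0$ gives $I(\beta;Y_t\mid X)\ge pH(1-\Lambda)$, while $I(\beta;Y_{\snr}\mid X)\le pH$. Between these two points apply Lemma~\ref{lem:ibp} with no side information and $c=2$. Since extra noise cannot reduce the error, $m\ge\MMSE$ on this range, and so
\[
H\Lambda\ge\int_t^{\snr}\frac{\delta\,(\MMSE-\eta)}{4v(1+\tau)}\,\dd\tau=\frac{H(r-1)}{2v}\,(\MMSE-\eta).
\]
As $v\le2$, we conclude that $\MMSE\le\eta+4\Lambda/(r-1)$. \qed

\subsection{Proof of Theorem~\ref{thm:amp}}

Put $r_\epsilon:=\delta_\epsilon/\delta_{\epsilon,\AMP}$. Since $(1+\snr)M\le1+\snr\,M\le1+\snr$, the map in~\eqref{eq:fixed} satisfies
\[
2H_\epsilon r_\epsilon\le\Psi_\epsilon(s)\le\frac{2H_\epsilon r_\epsilon}{M_\epsilon(s)} .
\]
Fix $t$ strictly between $r$ and $1$, and let $\epsilon$ be small. If $r>1$, every fixed point exceeds $2H_\epsilon t$, so $M_\epsilon(s^{\AMP}_\epsilon)\le M_\epsilon(2H_\epsilon t)\to0$. If $r<1$, then $M_\epsilon(2H_\epsilon t)\to1$ gives $\Psi_\epsilon(2H_\epsilon t)<2H_\epsilon t$. As $\Psi_\epsilon(0)>0$, there is a fixed point below $2H_\epsilon t$, and so $M_\epsilon(s^{\AMP}_\epsilon)\ge M_\epsilon(2H_\epsilon t)\to1$. \qed

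\end{document}
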